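\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\rk}{rank}

\title{Linear Keys Can Be Arbitrarily Suboptimal for\\ Vector Linear Secure Aggregation over Every Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vector linear secure aggregation, $K$ users with correlated keys let a server compute one linear function of their inputs while hiding another. One key symbol per input symbol always suffices for each user, and Yuan and Sun asked how far below $1$ this individual key rate can go. We show that linear schemes can miss almost all of the possible saving. For every fixed finite field and every $\eta>0$, we construct instances with arbitrarily large $K$ in which every linear scheme, of any block length, needs rate at least $1-\eta$, while a nonlinear scheme achieves $\exp(-(\ln K)^{1/20})$ with optimal communication and total key rates. With a single protected linear combination, the same holds with $1/6$ in place of $1-\eta$. For a second family of instances we find the limit of the optimal rate, which can be any number in $(0,1)$, while the best linear rate tends to $1$. Finally, for a single protected combination over a field of odd prime order, linear schemes achieve the whole individual key rate region if and only if an associated matroid is regular.
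\end{abstract}

\section{Introduction}
Vector linear secure aggregation was introduced by Yuan and Sun \cite{YS} as an extension of secure summation \cite{ZS}. Each of $K$ users has an input $W_k$ and a key $Z_k$, and sends one message to a server. The server must obtain $\bF[W_1;\cdots;W_K]$ and learn nothing more about $\bG[W_1;\cdots;W_K]$, where $\bF,\bG$ are given matrices over $\F_q$ and semicolons denote vertical stacking. Yuan and Sun found the optimal communication rate and the optimal total key rate, and attained both with a scalar linear scheme. They left open the size of the key that each user must hold. Hu and Ulukus \cite{HU} then gave an achievable region for the individual key rates by time sharing among scalar linear schemes. They proved that its vertices are corner points of the capacity region.

These results leave open whether linear schemes, perhaps on long blocks, determine the individual key rate at least up to a factor that depends only on the field. The main result of this work is that they do not, over any finite field. There are instances in which linear schemes save almost nothing over the trivial rate $1$, while the optimal rate tends to $0$ faster than every power of $1/\log K$ (Theorem~\ref{thm:main}). For a simpler family, in which the keys are biased symbols, we find the limits of both rates exactly (Theorem~\ref{thm:sparse}). For one protected combination over a field of odd prime order, we also determine when linear schemes lose nothing. In that case the region of \cite{HU} is the capacity region (Theorem~\ref{thm:regular}).

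The nonlinear keys in Theorem~\ref{thm:main} are built from rank-one matrices. Such a matrix has $j^2$ entries but is described by $2j$ symbols. The difficulty is to rule out linear schemes of unbounded block length, and this takes two ideas. First, a linear scheme with small keys must approximately obey the product rule for derivatives. A derivation vanishes on every function $c$ with $c^2=c$, and such functions span the protected symbols. Second, this argument refers to exponentially many potential users, and we show that quasi-polynomially many are enough. We do so by applying recursively the barrier for rank methods of Efremenko, Garg, Oliveira and Wigderson \cite{EGOW}. Our constants are large, so Theorem~\ref{thm:main} gives a separation only for very large $K$.

\section{Problem Statement}\label{sec:model}
We use the model of \cite{YS}, with a separate key length for each user as in \cite{HU}. Let $q$ be a power of a prime $p$. Entropies are in $q$-ary units. An \emph{instance} is a pair $\bF\in\F_q^{M\times K}$, $\bG\in\F_q^{N\times K}$ with $N\ge1$, such that $[\bF;\bG]$ has full row rank and $\bF$ has no zero column.

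The input matrix $\bW=[W_1;\cdots;W_K]$ is uniform on $\F_q^{K\times L}$. The keys $Z_k\in\F_q^{L_k}$ are functions of a source key $Z_\Sigma$, which is independent of $\bW$. User $k$ sends a function $X_k$ of $(W_k,Z_k)$. With $\bX=(X_1,\dots,X_K)$, we require
\begin{equation}
\text{[Correctness]}\quad H(\bF\bW\mid\bX)=0,\qquad\quad
\text{[Security]}\quad I(\bG\bW;\bX\mid\bF\bW)=0.
\end{equation}
Let $\cR$ be the closure of the set of tuples $(R_k)_k$ for which some scheme has $L_k\le R_kL$ for all $k$. The optimal individual key rate is $R_Z^*=\min\{R:(R,\dots,R)\in\cR\}$. The communication rate and the total key rate are the lengths of a message and of $Z_\Sigma$, divided by $L$. Their optimal values are $1$ and $N$ \cite{YS}.

A scheme is \emph{linear} if $Z_\Sigma$ is uniform on an $\F_p$-vector space and all keys and messages are computed by $\F_p$-linear maps. This includes every $\F_q$-linear scheme. We place no limit on its block length, communication or source key. Restricting to linear schemes defines $\cR^{\lin}$ and $R_Z^{\lin}$. By \cite{YS}, $R_Z^*\le R_Z^{\lin}\le1$.

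We specify instances by sets of functions. Let $\Omega=\F_q^{N\times d}$, and let $\sigma_\nu:\Omega\to\F_q^d$ select row $\nu$. Let $\cU$ be a set of functions $\Omega\to\F_q^d$ whose $\F_q$-span contains $\sigma_1,\dots,\sigma_N$. The instance $\mathcal I(\cU)$ has one user for each $v\in\cU$. The rows of $\bF$ form a basis of the linear relations $\sum_v c_vv=0$, and $\bG$ is any matrix with
\begin{equation}
\sum_v \bG_{\nu,v}\,v=\sigma_\nu,\qquad \nu=1,\dots,N.
\end{equation}
A function outside the span of the others is given two users, so $\bF$ has no zero column. The matrix $[\bF;\bG]$ has full row rank because the $\sigma_\nu$ are linearly independent.

\section{Result}
\begin{theorem}\label{thm:main}
Fix a prime power $q$ and $\eta>0$. For infinitely many $K$, there is an instance over $\F_q$ with $K$ users such that
\begin{equation}\label{eq:main}
R_Z^*\le\exp\bigl(-(\ln K)^{1/20}\bigr).
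\end{equation}
This rate is achieved with communication rate $1$ and total key rate $N$. The instances can be chosen to satisfy either one of the following:
\begin{enumerate}
\item[(a)] $N=1$ and $R_Z^{\lin}\ge1/6$;
\item[(b)] $N$ depends only on $\eta$, and $R_Z^{\lin}\ge1-\eta$.
\end{enumerate}
\end{theorem}

The next family has many more users, but both rates can be found in the limit. Let $h_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta)$.

\begin{theorem}\label{thm:sparse}
Fix a prime power $q$ and $0<\delta<1-1/q$. Let $\cU_{N,\delta}$ be the set of functions $\F_q^N\to\F_q$ that are nonzero at no more than $\delta q^N$ points. For the instances $\mathcal I(\cU_{N,\delta})$,
\begin{equation}
\lim_{N\to\infty}R_Z^*=h_q(\delta),\qquad \lim_{N\to\infty}R_Z^{\lin}=1.
\end{equation}
\end{theorem}

Now let $N=1$. Each column $y$ with $\bF y=0$ and $\bG y=1$ gives a scalar linear scheme, in which the users with $y_k\neq0$ hold one key symbol and the others hold none. Time sharing among these schemes gives the region $\cR^{\mathrm{HU}}$ of \cite{HU}. Consider the column matroid of
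\begin{equation}\label{eq:matroid}
\begin{bmatrix}\mathbf 0&\bF\\-1&\bG\end{bmatrix},
\end{equation}
with columns labeled $0,1,\dots,K$. Let $\mathcal M$ be its connected component containing $0$. A matroid is \emph{regular} if it is representable over every field.

\begin{theorem}\label{thm:regular}
Let $q$ be an odd prime and let $N=1$. The following are equivalent: (i) $\cR=\cR^{\lin}$; (ii) $\cR=\cR^{\mathrm{HU}}$; (iii) $\mathcal M$ is regular.
\end{theorem}

Section~\ref{sec:ach} gives the schemes. Section~\ref{sec:conv} gives the lower bounds and completes the proofs.

\section{Achievability Proof}\label{sec:ach}
A \emph{mask} of length $L$ is a random matrix $\bY=[Y_1;\cdots;Y_K]\in\F_q^{K\times L}$ such that $\bF\bY=0$ and $\bG\bY$ is uniform.

\begin{lemma}\label{lem:mask}
Let $\bY$ be a mask of length $L$. If each $Y_k$ takes at most $q^{L_k}$ values, then there is a scheme with key lengths $L_k$, communication rate $1$ and total key rate $N$. In every case, $(H(Y_k)/L)_k\in\cR$.
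\end{lemma}
\begin{proof}
For each $s\in\F_q^{N\times L}$, choose a value $\bY(s)$ of the mask with $\bG\bY(s)=s$. Let $Z_\Sigma=S$ be uniform, give User $k$ the index of $Y_k(S)$, and send $\bX=\bW+\bY(S)$. Then $\bF\bX=\bF\bW$. Also $\bX$ is independent of $S$, so $\bG\bW=\bG\bX-S$ is uniform given $\bX$. Thus the scheme is correct and secure.

For the second claim we use typical sets and random translates, as in \cite{GR}. Concatenate $n$ independent copies of $\bY$, with $n$ large. With probability at least $1/2$, every row $k$ lies in a typical set of size at most $q^{n(H(Y_k)+\epsilon)}$. The images of these outcomes under $\bG$ fill at least half of $\F_q^{N\times nL}$. By a union bound, some $O(n)$ translates of this set cover the space. Each translation is by $\bG\bY'$ for some $\bY'$ with $\bF\bY'=0$. Hence there is a mask of length $nL$ whose row $k$ takes at most $O(n)\,q^{n(H(Y_k)+\epsilon)}$ values. Apply the first claim.
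\end{proof}

We also use the following standard consequence of typicality and the leftover hash lemma \cite{ILL}.

\begin{lemma}\label{lem:hash}
Let $T=(T_1,\dots,T_n)$ have i.i.d.\ entries in $\F_q$, and fix $0<\epsilon<1/2$. For all large $n$ and $1\le L\le n(H(T_1)-\epsilon)$, there are a matrix $\bA\in\F_q^{n\times L}$ of rank $L$ and a uniform $S\in\F_q^L$, coupled with $T$, such that $\Pr[S\ne T\bA]\le\epsilon$.
\end{lemma}

\subsection{Example 1: three users}
Let $N=1$, and let $y$ be any random column with $\bF y=0$ and $H(\bG y)>0$. Then
\begin{equation}\label{eq:ratio}
\bigl(H(y_k)/H(\bG y)\bigr)_k\in\cR .
\end{equation}
To see this, let $\bY_0$ consist of $n$ independent copies of $y$. Apply Lemma~\ref{lem:hash} to $T=\bG\bY_0$ with the largest allowed $L$. Put $\bY=\bY_0\bA$ if $S=T\bA$. Otherwise let $\bY$ be any solution of $\bF\bY=0$, $\bG\bY=S$. This is a mask with $H(Y_k)\le nH(y_k)+1+\epsilon L$, so Lemma~\ref{lem:mask} gives \eqref{eq:ratio}.

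The open example of \cite{YS} has $\bF=[1\ 1\ 1]$ and $\bG=[1\ 2\ 3]$ over $\F_5$, and the rate achieved there is $2/3$. Let $y$ be uniform on $(0,0,0)$, $(1,-1,0)$ and $(0,-1,1)$. This is Ruzsa's example for the sums-differences problem (see \cite{KT}). The three values of $\bG y$ are distinct, while each $y_k$ repeats a value. Hence $R_Z^*\le1-\frac23\log_32<0.58$.

\subsection{Example 2: biased keys}
Every instance $\mathcal I(\cU)$ has the following mask of length $d$:
\begin{equation}\label{eq:eval}
Y_v=v(S),\qquad S\text{ uniform on }\Omega .
\end{equation}
Indeed, $\bF\bY=0$ and $\bG\bY=S$ by construction. For $v\in\cU_{N,\delta}$, the symbol $v(S)$ is nonzero with probability at most $\delta$. Lemma~\ref{lem:mask} therefore gives $R_Z^*\le h_q(\delta)$ in Theorem~\ref{thm:sparse}. For example, $q=2$ and $\delta=0.01$ require less than $0.081$ key bits per input bit.

\subsection{General Achievability Proof}\label{sec:general}
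We now build the instances of Theorem~\ref{thm:main}. Their users are selected by means of the following notions.

Let $\Bbbk$ be the algebraic closure of $\F_p$, and let $\cE$ be a finite-dimensional $\F_p$-space. A \emph{pencil} on $\cE$ is an $\F_p$-linear map $\Phi$ from $\cE$ to matrices over $\Bbbk$, of any size. We extend $\Phi$ linearly to $\cE_\Bbbk=\cE\otimes_{\F_p}\Bbbk$. Multilinear maps are extended in the same way, and we then speak of their \emph{values over $\Bbbk$}. A nonempty set $\mathcal H\subseteq\cE$ \emph{dominates} $\sigma\in\cE_\Bbbk$ if
\begin{equation}\label{eq:dom}
\rk\Phi(\sigma)\le6\max_{h\in\mathcal H}\rk\Phi(h)\qquad\text{for every pencil }\Phi .
\end{equation}
Taking $1\times1$ pencils shows that $\sigma$ then lies in the span of $\mathcal H$. A \emph{test set} is a set that dominates every element of $\cE_\Bbbk$. The next lemma is proved in Section~\ref{sec:test}.

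\begin{lemma}\label{lem:test}
For fixed $p$, every $\F_p$-space of dimension $d\ge2$ has a test set $\mathcal H$ with $\ln|\mathcal H|=O((\ln d)^{19})$.
\end{lemma}

For a trilinear map $T$ and sets $\mathcal H_1,\mathcal H_2,\mathcal H_3$, let $T[\mathcal H_1,\mathcal H_2,\mathcal H_3]$ be the set of $\F_p$-linear combinations of at most $648$ values $T(h_1,h_2,h_3)$ with $h_i\in\mathcal H_i$. Its size is at most $(p|\mathcal H_1||\mathcal H_2||\mathcal H_3|)^{648}$.

\paragraph{Part (a).} For a large integer $j$, put
\[
m=28qj^2,\qquad n=m^4,\qquad d=nj^2 .
\]
Regard $\omega\in\Omega=\F_q^d$ as a list of $n$ matrices $\beta_1(\omega),\dots,\beta_n(\omega)\in\F_q^{j\times j}$. Let $\mathcal F$ be the space of all functions $\Omega\to\F_q^{j\times j}$. The functions $\Omega\to\Omega$ form the space $\F_p^n\otimes_{\F_p}\mathcal F$. With $e_\nu$ denoting unit vectors, the identity function is $\sigma=\sum_{\nu=1}^ne_\nu\otimes\beta_\nu$.

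For $x\in\F_q$, let $c_{\nu,i,i',x}$ be the indicator of the event that entry $(i,i')$ of $\beta_\nu$ equals $x$. Let $\cL_1$ be the $\F_p$-span of these functions on $\Omega$. It contains the constant $1$. Let $\cL_2$ be the $\F_q$-span of the pointwise products of two elements of $\cL_1$. For columns $\ba\in\cL_1^j$ and $\bb\in\cL_2^j$, the function $\ba\bb^{\top}\in\mathcal F$ takes at most $q^{2j}$ values. Define
\begin{equation}\label{eq:V}
V\bigl((u_s)_s,(\ba_s)_s,(\bb_s)_s\bigr)=\sum_{s=1}^{8n}u_s\otimes\ba_s\bb_s^{\top},
\qquad u_s\in\F_p^n,\quad \ba_s\in\cL_1^j,\quad \bb_s\in\cL_2^j .
\end{equation}
This map is $\F_p$-trilinear. For fixed $q$, its three argument spaces have dimension polynomial in $j$. Take test sets $\mathcal H_1,\mathcal H_2,\mathcal H_3$ for them from Lemma~\ref{lem:test}, and put
\[
\cU=V[\mathcal H_1,\mathcal H_2,\mathcal H_3].
\]
Section~\ref{sec:convmain} shows that $\cU$ dominates $\sigma$. In particular, the instance $\mathcal I(\cU)$ is defined, and it has $N=1$.

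Each $v\in\cU$ takes at most $q^{648\cdot8n\cdot2j}$ values. The mask \eqref{eq:eval} and Lemma~\ref{lem:mask} therefore give individual key rate $10368/j$. On the other hand, $\ln K=O((\ln j)^{19})$. This proves \eqref{eq:main} for large $j$. Since the $K$ keys together determine $S$, we have $K\ge j/10368$, so $K\to\infty$.

\paragraph{Part (b).} Let $N=r^4$, where the integer $r$ will depend only on $\eta$. On $\Omega^N$, let $\cU_\nu=\{v\circ\sigma_\nu:v\in\cU\}$ be the copy of $\cU$ that acts on component $\nu$. Let $\cU'$ be the set of $\F_p$-linear combinations of at most $N$ elements of $\bigcup_\nu\cU_\nu$, and use the instance $\mathcal I(\cU')$. The bounds on the key rate and on $\ln K$ grow by factors that depend only on $r$. Hence \eqref{eq:main} again holds for large $j$.

\section{Converse Proof}\label{sec:conv}
We first reduce arbitrary schemes to masks, and linear schemes to pencils.

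\begin{lemma}\label{lem:back}
Every scheme yields a mask of length $L$ in which $Y_k$ takes at most $q^{L_k}$ values. If the scheme is linear, $\bY$ can be taken to be an $\F_p$-linear function of $S=\bG\bY$.
\end{lemma}
\begin{proof}
For each possible value of $Z_k$, the map $W_k\mapsto X_k$ is injective. Otherwise two inputs that differ only in row $k$ could produce the same messages. This contradicts correctness, since column $k$ of $\bF$ is nonzero.

Fix a possible message tuple $x$, and let $\mathcal W$ be the set of inputs consistent with it. By injectivity, row $k$ takes at most $q^{L_k}$ values on $\mathcal W$. By correctness, $\bF\bW$ is constant on $\mathcal W$. By security and the independence of $\bF\bW$ and $\bG\bW$, the matrix $\bG\bW$ takes every value on $\mathcal W$. Fix $\bW^0\in\mathcal W$, and for each $s$ choose $\bY(s)\in\mathcal W-\bW^0$ with $\bG\bY(s)=s$. For a linear scheme take $x=0$ and $\bW^0=0$. Then $\mathcal W$ is an $\F_p$-subspace, so $\bY(s)$ can be chosen linearly.
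\end{proof}

Consider a linear scheme for an instance $\mathcal I(\cU)$ with all $L_k\le RL$. Its maps $S\mapsto Y_v$ satisfy every linear relation that the functions $v$ satisfy. So the assignment of these maps to $v\in\cU$ extends linearly to all functions. In $\F_p$-coordinates, with $\ell=L\log_pq$, we obtain a pencil $\Phi$ of $\ell\times N\ell$ matrices such that
\begin{equation}\label{eq:pencil}
\rk\Phi(v)\le R\ell\quad(v\in\cU),\qquad \rk[\Phi(\sigma_1);\cdots;\Phi(\sigma_N)]=N\ell .
\end{equation}

\subsection{Lemmas on Ranks}
Given a matrix $P$ over $\Bbbk$, choose bases in which $P=\left[\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right]$. For a matrix $Q$ of the same size, let $Q/P$ denote its lower right block in these bases. If $\Phi$ is a pencil, so is $\Phi/P$. Deleting $\rk P$ columns, and $\rk P$ rows of each $Q_i$, shows that
\begin{equation}\label{eq:stack}
\rk[Q_1;\cdots;Q_t]\le(t+1)\rk P+\rk[Q_1/P;\cdots;Q_t/P].
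\end{equation}
The next lemma is a greedy form of an argument of Flanders \cite{Fl}; see also \cite{BJP}.

\begin{lemma}\label{lem:greedy}
Let $\mathcal A$ be a set of matrices of the same size over $\Bbbk$. Suppose every $\Bbbk$-linear combination of at most $J$ of them has rank at most $g$. Then there is $P$ with $\rk P\le g$ and $\rk(Q/P)\le g/J$ for all $Q\in\mathcal A$.
\end{lemma}
\begin{proof}
Let $g_i$ be the largest rank of a combination of at most $i$ members, so that $g_0=0$. Some $i<J$ has $g_{i+1}-g_i\le g/J$. Let $P$ attain $g_i$. Suppose $Q/P$ has a nonsingular $s\times s$ submatrix. Adjoining the first $g_i$ rows and columns gives a minor of $P+\lambda Q$ in which $\lambda^s$ has a nonzero coefficient. Since $\Bbbk$ is infinite, $g_{i+1}\ge g_i+s$.
\end{proof}

\begin{lemma}\label{lem:sz}
If a pencil has rank at most $\rho$ on $\cE$, then it has rank at most $2\rho$ on $\cE_\Bbbk$.
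\end{lemma}
\begin{proof}
By \cite[Lemma 8]{DKSS}, a nonzero polynomial of degree $g$ over $\Bbbk$ has average multiplicity at most $g/p$ on the points with coordinates in $\F_p$. Apply this to a $g\times g$ minor that is not identically zero. At each point of $\cE$, constant row operations make at least $g-\rho$ of its rows vanish. So its multiplicity there is at least $g-\rho$, and $g-\rho\le g/p\le g/2$.
\end{proof}

The following lemma is the order two and order three case of the argument in \cite{EGOW}. We give a proof that is valid in every characteristic.

\begin{lemma}\label{lem:schur}
(a) Let $\Psi(a,b)$ be a bilinear matrix-valued map over $\Bbbk$, and let $P=\Psi(a_0,b_0)$ have maximal rank. Write $\Psi=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$, where $D=\Psi/P$. Then
\begin{equation}\label{eq:product}
D(a,b)=C(a,b_0)B(a_0,b)+C(a_0,b)B(a,b_0).
\end{equation}
(b) If a linear matrix-valued map on $\Bbbk^r\otimes\Bbbk^r\otimes\Bbbk^r$ has rank at most $\gamma$ on all tensors $a\otimes b\otimes c$, then it has rank at most $8r\gamma$ everywhere.
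\end{lemma}
\begin{proof}
(a) Evaluate $\Psi$ at $(a_0+sa,b_0+tb)$, with indeterminates $s,t$. The block $A$ has constant term $I$, and $B,C$ have constant term $0$. By maximality, all minors of order $\rk P+1$ vanish identically. Hence $D=CA^{-1}B$ as formal power series. Compare the coefficients of $st$.

(b) Expand in the same way around a tensor $a_0\otimes b_0\otimes c_0$ at which the rank is largest, with indeterminates $s,t,u$. Take the coefficient of $stu$ in $D=(CA^{-1})B$. It expresses $D(a\otimes b\otimes c)$ as a sum of six products of inner dimension at most $\gamma$. In each product, one of the two factors is a linear function of only one of $a,b,c$. So all values of that product have their columns, or all have their rows, in a fixed space of dimension at most $r\gamma$. This persists under sums, so $D$ has rank at most $6r\gamma$ on every tensor. By \eqref{eq:stack}, the full rank is at most $2\gamma+6r\gamma\le8r\gamma$.
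\end{proof}

\subsection{Test Sets}\label{sec:test}
We say that a trilinear map $T$ \emph{controls} $\sigma$ if every pencil with rank at most $g$ on the values of $T$ over $\Bbbk$ has rank at most $3g$ at $\sigma$.

\begin{lemma}\label{lem:boost}
If $T$ controls $\sigma$ and $\mathcal H_1,\mathcal H_2,\mathcal H_3$ are test sets for its argument spaces, then $T[\mathcal H_1,\mathcal H_2,\mathcal H_3]$ dominates $\sigma$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:dom} to one argument of $T$ at a time. Since $3\cdot6^3=648$, every pencil $\Psi$ satisfies
\begin{equation}\label{eq:weak}
\rk\Psi(\sigma)\le648\max_{h_i\in\mathcal H_i}\rk\Psi(T(h_1,h_2,h_3)).
\end{equation}
Let $\Phi$ have rank at most $\rho$ on $T[\mathcal H_1,\mathcal H_2,\mathcal H_3]$. By Lemma~\ref{lem:sz}, every $\Bbbk$-combination of $648$ matrices $\Phi(T(h_1,h_2,h_3))$ has rank at most $2\rho$. Take $P$ from Lemma~\ref{lem:greedy} with $J=648$. Then \eqref{eq:weak} for $\Psi=\Phi/P$ gives $\rk(\Phi(\sigma)/P)\le2\rho$. By \eqref{eq:stack}, $\rk\Phi(\sigma)\le6\rho$.
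\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For bounded $d$, the whole space is a test set by Lemma~\ref{lem:sz}. For large $d$, put $r=\lceil d^{1/3}\rceil$. A surjective linear map sends test sets to test sets, so it suffices to treat $\F_p^r\otimes\F_p^r\otimes\F_p^r$. Let
\[
T\bigl((a_s)_s,(b_s)_s,(c_s)_s\bigr)=\sum_{s=1}^{8r}a_s\otimes b_s\otimes c_s .
\]
Suppose $\Phi$ has rank at most $g$ on the values of $T$ over $\Bbbk$. Lemma~\ref{lem:greedy} gives $P$ of rank at most $g$ such that $\Phi/P$ has rank at most $g/(8r)$ on all $a\otimes b\otimes c$. By Lemma~\ref{lem:schur}(b), $\Phi/P$ has rank at most $g$ everywhere. By \eqref{eq:stack}, $T$ controls every tensor.

The arguments of $T$ have dimension $d'=8r^2$, and $d'\le d^{0.67}$ for large $d$. By Lemma~\ref{lem:boost}, the logarithm $\tau(d)$ of the least size of a test set satisfies
\[
\tau(d)\le1944\,\tau(d')+648\ln p .
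\]
Since $1944\cdot0.67^{19}<1$, induction gives $\tau(d)=O((\ln d)^{19})$.
\end{proof}

\subsection{Converse for Theorem~\ref{thm:main}(a)}\label{sec:convmain}
We return to the notation of Section~\ref{sec:general}. The next lemma is the step at which rank and entropy differ. The variables $\beta_\nu(S)$ have joint entropy $nj^2$, although each $\ba\bb^\top(S)$ has entropy at most $2j$. Ranks cannot behave in this way.

\begin{lemma}\label{lem:core}
Let $\Phi$ be a pencil on $\mathcal F$ with rank at most $g$ on the values of $(\ba,\bb)\mapsto\ba\bb^\top$ over $\Bbbk$. Then
\[
\rk[\Phi(\beta_1);\cdots;\Phi(\beta_n)]\le3ng .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:schur}(a) to $\Phi(\ba\bb^\top)$, and put $D=\Phi/P$. Fix a position $(i,i')$ and $x\in\F_q$. For a function $h:\Omega\to\F_p$, write $\Delta(h)=D(xh\,e_ie_{i'}^\top)$. Taking $\ba=ae_i$ and $\bb=xhe_{i'}$ in \eqref{eq:product} gives
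\begin{equation}\label{eq:leibniz}
\Delta(ah)=C_1(a)B_2(h)+C_2(h)B_1(a)
\end{equation}
for all $a\in\cL_1$ and all $\F_p$-valued $h\in\cL_2$. The four maps on the right are $\F_p$-linear, and $B_1,B_2$ have at most $g$ rows.

\emph{Step 1: the error in the product rule.} For $a_1,a_2,a_3\in\cL_1$, define
\[
E(a_1,a_2,a_3)=\Delta(a_1a_2a_3)-C_2(a_2a_3)B_1(a_1)-C_2(a_1a_3)B_1(a_2)-C_2(a_1a_2)B_1(a_3).
\]
This map is trilinear and symmetric. By \eqref{eq:leibniz}, its rows lie in the span of the rows of $B_2(a_2a_3)$, $B_1(a_2)$ and $B_1(a_3)$. That span does not depend on $a_1$. By symmetry,
\begin{equation}\label{eq:two}
\text{when two arguments of $E$ are fixed, its rows stay in a space of dimension at most $3g$.}
\end{equation}

\emph{Step 2: the error is small modulo one subspace.} Draw $y,z,y_1,\dots,y_m,z_1,\dots,z_{m^2}$ independently and uniformly from $\cL_1$. Let $\mathcal T$ be the span of the rows of $E(y_s,z_t,a)$ over all $s,t$ and all $a\in\cL_1$. By \eqref{eq:two}, $\dim\mathcal T\le3gm^3$.

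Consider i.i.d.\ random subspaces of a space of dimension at most $3g$. The expected dimension that each adds to the span of its predecessors is nonincreasing, and these increments sum to at most $3g$. So the increment after $w$ samples is at most $3g/w$.

Fix $a$. We use this fact twice, together with \eqref{eq:two}. Conditioning on $z$, the expected rank of $E(y,z,a)$ modulo the rows of all $E(y_s,z,a)$ is at most $3g/m$. Conditioning on $y_s$, the expected rank of each $E(y_s,z,a)$ modulo $\mathcal T$ is at most $3g/m^2$. Thus $E(y,z,a)$ has expected rank at most $6g/m$ modulo $\mathcal T$.

Now fix any $a_1,a_2,a_3$, and write $a_1=(a_1+y)-y$ and $a_2=(a_2+z)-z$. This expands $E(a_1,a_2,a_3)$ into four terms. In each term, the first two arguments are uniform and independent of each other and of $\mathcal T$. Hence $E(a_1,a_2,a_3)$ has expected rank at most $24g/m$ modulo $\mathcal T$.

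\emph{Step 3: indicator functions.} If $c\in\cL_1$ satisfies $c^2=c$, then $c(3-2c)=c$. Substituting in the definition of $E$ gives
\[
\Delta(c)=E(c,c,3-2c)+3\,C_2(c)B_1(1).
\]
Apply this to $c=c_{\nu,i,i',x}$ for $\nu=1,\dots,n$. The last term always has its rows in the row space of $B_1(1)$. Taking expectations and using Step 2, we find that the stack of these $n$ matrices $\Delta(c)$ has rank at most
\[
g+3gm^3+24gn/m\le28gm^3 .
\]
Finally, $\beta_\nu=\sum_{i,i',x}x\,c_{\nu,i,i',x}\,e_ie_{i'}^\top$. Summing over the $qj^2$ choices of $(i,i',x)$ gives
\[
\rk[D(\beta_1);\cdots;D(\beta_n)]\le28qj^2gm^3=ng .
\]
By \eqref{eq:stack}, the rank in the lemma is at most $(n+1)g+ng\le3ng$.
\end{proof}

We now show that the map $V$ of \eqref{eq:V} controls $\sigma$. Let $\Phi$ have rank at most $g$ on the values of $V$ over $\Bbbk$. By Lemma~\ref{lem:greedy}, there is $P$ of rank at most $g$ such that $\Psi=\Phi/P$ has rank at most $\gamma=g/(8n)$ on all $u\otimes\ba\bb^\top$ over $\Bbbk$.

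Let $\mathcal F_0\subseteq\mathcal F_\Bbbk$ be the $\Bbbk$-span of $\beta_1,\dots,\beta_n$. The entries of each $\beta_\nu$ lie in $\cL_2$. So every $f\in\mathcal F_0$ is a sum of $j$ terms $\ba\bb^\top$, one for each row, with $\ba$ a constant unit vector. Hence $\Psi(u\otimes f)$ has rank at most $j\gamma$ on $\Bbbk^n\times\mathcal F_0$. Apply Lemma~\ref{lem:schur}(a) to this bilinear map at a point $(u_0,f_0)$ of maximal rank. Use the resulting blocks $A,B,C,D$ for all values of $\Psi$. Then
\[
D(\sigma)=\sum_{\nu}C(e_\nu\otimes f_0)\,B(u_0\otimes\beta_\nu)+\sum_{\nu}C(u_0\otimes\beta_\nu)\,B(e_\nu\otimes f_0).
\]
The pencils $f\mapsto B(u_0\otimes f)$ and $f\mapsto C(u_0\otimes f)^\top$ on $\mathcal F$ both satisfy the hypothesis of Lemma~\ref{lem:core}, with $\gamma$ in place of $g$. So each of the two sums has rank at most $3n\gamma$. By \eqref{eq:stack},
\[
\rk\Psi(\sigma)\le2j\gamma+6n\gamma\le g,\qquad\text{and so}\qquad\rk\Phi(\sigma)\le3g .
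\]
Thus $V$ controls $\sigma$, and $\cU$ dominates $\sigma$ by Lemma~\ref{lem:boost}. For a linear scheme, \eqref{eq:pencil} now gives $\ell\le6R\ell$. This proves Theorem~\ref{thm:main}(a).

\subsection{Converse for Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:sparse}}
To reach rates near $1$, we must avoid the factor $2$ in Lemma~\ref{lem:sz}. This can be done for tall stacks.

\begin{lemma}\label{lem:tall}
Let $\Phi$ have rank at most $\rho$ on $\cE$, and let $r\ge1$ be an integer. Then every stack of $r^2$ values of $\Phi$ on $\cE_\Bbbk$ has rank at most $(r^2+5r)\rho$.
\end{lemma}
\begin{proof}
Let $Q,Q',Q_1,Q_2,\dots$ be the values of $\Phi$ at independent uniform points of $\cE$. Put $\cK_i=\bigcap_{s\le i}\ker Q_s$ and $\mu_i=\mathbb E\dim Q\cK_i$. Since $\mu_0\le\rho$, some $i<r$ has $\mu_i-\mu_{i+1}\le\rho/r$.

The space $Q\cK_i\cap Q'\cK_i$ contains $Q(\cK_i\cap\ker(Q-Q'))$. The latter has expected dimension $\mu_{i+1}$, because $Q-Q'$ is uniform and independent of $Q$. So we can fix $\cK=\cK_i$, of codimension at most $r\rho$, and $\mathcal C=Q'\cK$, of dimension at most $\rho$, such that $Q|_{\cK}$ has expected rank at most $\rho/r$ modulo $\mathcal C$.

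Every point of $\cE$ is a difference of two uniformly distributed points. Hence $\Phi|_\cK$ has rank at most $2\rho/r$ modulo $\mathcal C$ on $\cE$, and at most $4\rho/r$ on $\cE_\Bbbk$ by Lemma~\ref{lem:sz}. A stack of $r^2$ values therefore has rank at most $r\rho+r^2(\rho+4\rho/r)$.
\end{proof}

In the next two arguments, $\Phi$ is the pencil \eqref{eq:pencil} of a linear scheme, $t=r^2$, and $g=(t+5r)R\ell$. Let $\Phi_s(v)$ be the stack of $t$ blocks whose block $s$ is $\Phi(v)$ and whose other blocks are zero.

\paragraph{Theorem~\ref{thm:main}(b).} Here $N=t^2$. The $\F_p$-span of any $N$ elements of $\bigcup_\nu\cU_\nu$ lies in $\cU'$. By Lemma~\ref{lem:tall}, every $\Bbbk$-combination of $N$ matrices $\Phi_s(v)$ with $v\in\bigcup_\nu\cU_\nu$ has rank at most $g$. Take $P$ from Lemma~\ref{lem:greedy} with $J=N$. Since $\cU_\nu$ dominates $\sigma_\nu$, we have $\rk(\Phi_s(\sigma_\nu)/P)\le6g/N$ for all $s$ and $\nu$.

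Arrange the $N$ matrices $\Phi(\sigma_\nu)$ into $t$ stacks of $t$ blocks. Then \eqref{eq:pencil} and \eqref{eq:stack} give $N\ell\le(t+1)g+6g$. Hence
\[
R\ge\frac{r^4}{(r^2+7)(r^2+5r)} ,
\]
which is at least $1-\eta$ for large $r$. This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Theorem~\ref{thm:sparse}, linear schemes.} Put $w=\lfloor\delta q^N\rfloor$. The space of functions $\F_q^N\to\F_q$ has an $\F_p$-basis of $q^N\log_pq$ functions, each supported at one point. The $\F_p$-span of any $w$ of them lies in $\cU_{N,\delta}$. Lemmas~\ref{lem:tall} and~\ref{lem:greedy} give $P$ of rank at most $g$ such that $\rk(\Phi_s(v)/P)\le g/w$ for every $s$ and every basis function $v$. So the rows of all values of all the pencils $\Phi_s/P$ lie in one space of dimension at most $gtq^N(\log_pq)/w$.

Arrange the $\Phi(\sigma_\nu)$ into $\lceil N/t\rceil$ stacks of $t$ blocks, padding with zeros. Then
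\[
N\ell\le\bigl(\lceil N/t\rceil+1\bigr)g+gtq^N(\log_pq)/w .
\]
Letting $N\to\infty$ with $r$ fixed gives $\liminf R_Z^{\lin}\ge r/(r+5)$. Now let $r\to\infty$.

\paragraph{Theorem~\ref{thm:sparse}, arbitrary schemes.} Fix a small $\epsilon>0$, and put $n=\lceil N/(h_q(\delta-2\epsilon)-\epsilon)\rceil$. Let $T_1,\dots,T_n$ be i.i.d., each equal to a uniform nonzero symbol with probability $\delta-2\epsilon$ and to zero otherwise. Apply Lemma~\ref{lem:hash} with $L=N$. When $S\ne T\bA$, replace $T$ by any preimage of $S$. Now $S=T\bA$ always, and $\Pr[T_i\neq0]\le\delta-\epsilon$.

Independently for each $\omega\in\F_q^N$, draw $(v_1(\omega),\dots,v_n(\omega))$ from the law of $T$ given $S=\omega$. By Chebyshev's inequality, each $v_i$ lies outside $\cU_{N,\delta}$ with probability at most $\epsilon^{-2}q^{-N}$. So for large $N$ there are $v_1,\dots,v_n\in\cU_{N,\delta}$ whose span contains every $\sigma_\nu$.

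In any mask, these $n$ rows determine $\bG\bY$. By Lemma~\ref{lem:back}, $nR_Z^*\ge N$. Letting $N\to\infty$ and then $\epsilon\to0$ gives $\liminf R_Z^*\ge h_q(\delta)$. Together with Example 2, this proves Theorem~\ref{thm:sparse}.

\begin{remark}
The bound $1-\eta$ in Theorem~\ref{thm:main}(b) requires $N>1$ when $\eta<1/q$. Suppose $N=1$, and let $y$ be a uniform solution of $\bF y=0$, $\bG y=1$. Each $y_k$ is uniform or constant, and a nonzero constant forces $R_Z^*=1$. So if $R_Z^*<1$, time sharing over $y$ gives $R_Z^{\lin}\le1-1/q$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:regular}}
We use three classical facts about matroids.
\begin{enumerate}
\item[(M1)] A binary matroid that is representable in odd characteristic is regular (Tutte; see \cite{Ox}).
\item[(M2)] Every element of a connected nonbinary matroid lies in a minor isomorphic to the uniform matroid $U_{2,4}$ \cite{Bi}.
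\item[(M3)] In a regular matroid, give the elements other than $0$ nonnegative capacities. If every cocircuit through $0$ has capacity at least $1$, then some fractional packing of circuits through $0$ has value $1$ and respects the capacities \cite{Se}.
\end{enumerate}
The null space of \eqref{eq:matroid} is $\{(\bG y,y):\bF y=0\}$. Since $\cR^{\mathrm{HU}}\subseteq\cR^{\lin}\subseteq\cR$, statement (ii) implies (i).

Assume (iii), and let $(R_k)_k\in\cR$. If $\{0\}\cup I$ is a cocircuit, then in any mask $\bG\bY$ is a linear combination of the rows in $I$. Lemma~\ref{lem:back} gives $\sum_{k\in I}R_k\ge1$. Each circuit through $0$ is the support of a null vector with $\bG y=1$. So the packing in (M3) is a time-sharing scheme with rates at most $(R_k)_k$. This proves (ii).

Now assume that (iii) fails. By (M1) and (M2), we can delete a set $I$ of users and contract another set so as to leave $U_{2,4}$, say on $\{0,1,2,3\}$. Consider the null vectors that vanish on $I$. After scaling coordinates $1,2,3$, their restrictions to $\{0,1,2,3\}$ are exactly
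\[
(s,\ z+\alpha_1s,\ z+\alpha_2s,\ z+\alpha_3s),\qquad s,z\in\F_q,
\]
for some distinct $\alpha_1,\alpha_2,\alpha_3$.

Take the mask of a linear scheme. It is $\F_q$-linear in $S$ because $q$ is prime. The rows in $I$ vanish on a subspace $\mathcal S\subseteq\F_q^L$ of dimension at least $L(1-\sum_{k\in I}R_k)$. Restrict to $\mathcal S$ and compose with a projection onto $\mathcal S$. Then rows $1,2,3$ become operators $\Theta+\alpha_k\,\mathrm{id}$ on $\mathcal S$, for a single operator $\Theta$. Their kernels are independent, as they belong to distinct eigenvalues. So their ranks sum to at least $2\dim\mathcal S$. Every point of $\cR^{\lin}$ therefore satisfies
\begin{equation}\label{eq:facet}
R_1+R_2+R_3+2\sum_{k\in I}R_k\ge2 .
\end{equation}

For a nonlinear scheme, choose three nonconcurrent lines $z+\alpha_ks=\text{constant}$, one for each $k$. Their three intersection points have distinct values of $s$. Lift these points to null vectors that vanish on $I$, and apply \eqref{eq:ratio} to a uniform choice among them. As in Example 1, we obtain a point of $\cR$ with $R_1=R_2=R_3<0.58$ and $R_k=0$ on $I$. It violates \eqref{eq:facet}, so (i) fails. \hfill$\square$

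\section{Discussion}
The proof of Theorem~\ref{thm:regular} explains the role of the three-user example of \cite{YS}. For one protected combination over a field of odd prime order, nonlinear keys enlarge the rate region exactly when the instance has a minor of that type. For the example itself, \eqref{eq:facet} shows that the rate $2/3$ of \cite{YS} is optimal among linear schemes. Its masks satisfy $Y_2=-(Y_1+Y_3)$ and $\bG\bY=Y_3-Y_1$. Katz and Tao \cite{KT} proved that if $a$, $b$ and $a+b$ each take at most $n$ values on a set of pairs $(a,b)$ in an abelian group, then $a-b$ takes at most $n^{11/6}$ values. With Lemma~\ref{lem:back} and Example 1, this gives $6/11\le R_Z^*<0.58$. So neither of the bounds $1/2$ and $2/3$ in \cite{YS} is tight. We have not determined the exact value.

Two further questions remain. We do not know whether the ratio $R_Z^{\lin}/R_Z^*$ can grow as a power of $K$ over a fixed field. Test sets of polynomial size in Lemma~\ref{lem:test} would show that it can. We also do not know the analogue of Theorem~\ref{thm:regular} in characteristic two, or for $N>1$.

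Nonlinear codes are known to beat linear ones in network coding \cite{DFZ} and index coding \cite{LS}, through constructions that combine different characteristics. Con and Tamo \cite{CT} showed such an advantage for repairing Reed--Solomon codes over large prime fields. In Theorem~\ref{thm:main} the field is fixed, the decoder is linear, and the only nonlinear part of the scheme is the generation of the masks. The recursion in Lemma~\ref{lem:test} is similar in spirit to the bootstrapping of hitting sets \cite{AGS}, and the sampling in Lemmas~\ref{lem:core} and~\ref{lem:tall} is a rank analogue of correlation rounding \cite{RT}. Since the size of a test set does not depend on the size of the matrices, Lemma~\ref{lem:test} may help to bound vector linear schemes in other coding problems.

\end{document}
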